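# AUC Consistency of Second-Order Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order surrogate loss $\psi_M$ of Luo, Cheng and Zhang (2025) replaces the pairwise hinge loss by its worst case over all score distributions with a given mean and variance. The pairwise hinge loss is known to be inconsistent with the Area Under the ROC Curve (AUC). We show that passing to the worst case repairs this defect. For every distribution and every scorer, the AUC regret is at most $32$ times the square root of the excess $\psi_M$-risk. The constant does not depend on the class imbalance, and the exponent is optimal. The repair depends on discarding information: if four or more moments are matched, the surrogate is inconsistent again. We also determine exactly which convex losses generate a consistent second-order surrogate, through a test on convex functions of one variable. Finally, we prove that the online kernel algorithm based on $\psi_M$, with averaging and an unbounded buffer, is universally AUC consistent.

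**Keywords:** AUC maximization, consistency, surrogate loss function, moment constraints, kernel method

## 1. Introduction

The AUC is a standard criterion for class-imbalanced classification. It is discontinuous in the scores, so algorithms minimize a convex surrogate instead. A basic requirement is *consistency*: driving the surrogate risk to its infimum should drive the AUC to its optimum. The pairwise exponential, logistic and square losses meet this requirement (Gao and Zhou, 2015; Gao et al., 2013). The pairwise hinge loss does not, since its minimizers can tie instances that ought to be ordered (Uematsu and Lee, 2017; Gao and Zhou, 2015).

Luo et al. (2025) proposed a surrogate of a different kind. Each instance is compared with the opposite class only through the mean $\mu$ and variance $\sigma^2$ of its margins, and pays the largest hinge loss compatible with them:

$$\psi_M(\mu,\sigma^2)=\tfrac12\Big(1-\mu+\sqrt{(1-\mu)^2+\sigma^2}\Big).$$

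Their aim is to save memory, and their guarantees concern online regret in the surrogate. They do not examine the ranking that it produces. Since $\psi_M$ is a pessimistic approximation of an inconsistent loss, this leaves a question: what happens to the learned ranking when the opposite class is reduced to two moments?

Our contributions are the following.

1. We give a necessary and sufficient condition for the second-order surrogate of a convex loss to be consistent (Theorem 1). The hinge loss passes at every imbalance ratio. Its pinball variants pass only up to an explicit ratio (Corollary 6). With four or more moments the hinge loss fails (Proposition 7).
2. We prove a distribution-free square-root regret bound for $\psi_M$ with an absolute constant, and show that the exponent is optimal (Theorem 8).
3. We derive an AUC guarantee for the online kernel algorithm OKAUC-M (Theorem 10).

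Section 2 sets up the problem. Sections 3, 4 and 5 contain the three contributions, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2. AUC Consistency Problems

Let $P$ and $Q$ be the distributions of positive and negative instances, and let $\pi\in(0,1)$ be the probability of the positive class. Put $\nu=P+Q$ and $\eta=dP/d\nu$. Let $X\sim P$ and $X'\sim Q$ be independent. For a scorer $f\in L^2(\nu)$, write $U=f(X)$ and $V=f(X')$, and set $\mathrm{AUC}(f)=\Pr(U>V)+\frac12\Pr(U=V)$. The AUC regret has the standard form (Clémençon et al., 2008)

$$\mathrm{Reg}(f)=\mathrm{AUC}^*-\mathrm{AUC}(f)=\iint(\eta(x)-\eta(x'))_+\Big(\mathbb I[f(x)<f(x')]+\tfrac12\mathbb I[f(x)=f(x')]\Big)d\nu\,d\nu. \tag{1}$$

Throughout, $\phi:\mathbb R\to[0,\infty)$ is convex and $\phi(z)=O(z^2)$ as $|z|\to\infty$. Its **second-order surrogate** is

$$\psi_\phi(\mu,\sigma^2)=\sup\{\mathbb E\phi(Z):\mathbb EZ=\mu,\ \mathrm{Var}\,Z=\sigma^2\}.$$

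The growth condition makes this finite. The square loss gives $\psi_S=(1-\mu)^2+\sigma^2$, and the hinge loss gives $\psi_M$ (Scarf, 1958).

Let $m_+,s_+$ be the mean and standard deviation of $U$, and $m_-,s_-$ those of $V$. The population version of the per-round loss of Luo et al. (2025) is

$$R(f)=\pi R^+(f)+(1-\pi)R^-(f),\qquad R^+(f)=\mathbb E\psi_\phi(U-m_-,s_-^2),\quad R^-(f)=\mathbb E\psi_\phi(m_+-V,s_+^2).$$

Let $R^*=\inf_fR(f)$. We call $\psi_\phi$ **consistent at $\pi$** if, for all $P$ and $Q$, $R(f_n)\to R^*$ implies $\mathrm{Reg}(f_n)\to0$.

**Related Works.** Call $\phi$ *calibrated* if it is differentiable at $0$ with $\phi'(0)<0$. This condition characterizes consistency in classification (Bartlett et al., 2006). The closest work to ours is Gao and Zhou (2015). For pairwise risks, they show that calibration is necessary but not sufficient, and that it suffices for differentiable non-increasing losses. They also obtain square-root regret bounds for the exponential and logistic losses, neither of which can be computed from two moments. Gao et al. (2013) prove consistency of the pairwise square loss, that is, of $\psi_S$. Kotłowski et al. (2011) and Agarwal (2014) give regret bounds for univariate losses. Other objectives built from class means and variances are surveyed by Yang and Ying (2022).

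These consistency results do not cover $\psi_M$, whose risk is neither pairwise nor univariate. For fixed $\sigma>0$, $\psi_M$ is a smooth hinge loss (Nock and Nielsen, 2009; Luo et al., 2021). Here, however, the scorer itself determines $\sigma$ and can drive it to zero. Corollary 6 shows that this destroys consistency for some closely related losses.

**Notations.** Put $\Delta=m_+-m_-$ and $\Psi(\mu,\sigma)=\psi_\phi(\mu,\sigma^2)$ for $\sigma\in\mathbb R$. Let $\bar\phi'(u)$ be the average of the one-sided derivatives of $\phi$ at $u$, and let $j(u)\ge0$ be half their difference. We write $R'(f;h)$ for the one-sided directional derivative. Both $R$ and $\mathrm{Reg}$ are unchanged when a constant is added to $f$. They are also unchanged under the *symmetry* $(P,Q,\pi,f)\mapsto(Q,P,1-\pi,-f)$.

## 3. Consistency of Second-Order Surrogate Losses

### 3.1 A Necessary and Sufficient Condition

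For $w,M\in(0,1)$, define the convex function

$$F_{w,M}(u)=wM\phi(u)+(1-w)\,\psi_\phi\big(Mu,\,M(1-M)u^2\big).$$

We say that $F$ has a *sharp minimum* at $u$ if $F'(u-)<0<F'(u+)$.

**Theorem 1 (Characterization of Consistency).** *The surrogate $\psi_\phi$ is consistent at $\pi$ if and only if $\phi$ is calibrated and no function $F_{w,M}$ with $w\in\{\pi,1-\pi\}$ and $M\in(0,1)$ has a sharp minimum.*

We use four lemmas. The first contains the classical duality between moment problems and quadratic majorants (Isii, 1962).

**Lemma 2 (Properties of $\Psi$).**

(a) *$\Psi$ is convex, even in $\sigma$, of at most quadratic growth, and $\Psi(\mu,0)=\phi(\mu)$. It is concave as a function of the raw moments $(\mu,\mu^2+\sigma^2)$.*

(b) *Let $\phi$ be nonconstant and $\sigma>0$. There is a quadratic $q\ge\phi$, with leading coefficient $c>0$, such that $\Psi(\mu,\sigma)=q(\mu)+c\sigma^2$. Moreover, $\Psi$ is differentiable at $(\mu,\sigma)$, with $\Psi_\sigma>0$.*

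(c) *The derivative of $\Psi$ at $(u,0)$ in the direction $(d,e)$ is $\bar\phi'(u)d+j(u)\sqrt{d^2+e^2}$.*

Since $s_\pm$ are seminorms of $f$, the risk $R$ is convex and continuous on $L^2(\nu)$. By monotone convergence, its directional derivatives may be taken under the expectation. We also have

$$R(f)\ge\mathbb E\phi(U-V)\ge\phi(\Delta). \tag{2}$$

**Lemma 3 (Minimizing Sequences).** *Let $\phi$ be calibrated, and let $P,Q$ not be mutually singular. On the subspace $\{m_-=0\}$, the sublevel sets of $R$ are bounded, and every minimizing sequence has a subsequence converging in norm to a minimizer.*

**Lemma 4 (Minimizers with Positive Variances).** *Let $\phi$ be calibrated, and let $f$ be a minimizer with $s_+,s_-,\Delta>0$. Then*

$$R'(f;h)=\mathbb E[\beta(V)h(X')]-\mathbb E[\alpha(U)h(X)],$$

*where $\alpha$ is strictly decreasing and $\beta$ is strictly increasing. Almost everywhere, $\eta\,\alpha(f)=(1-\eta)\beta(f)$, both $\alpha(f)$ and $\beta(f)$ are nonnegative, and $f$ is a strictly increasing function of $\eta$.*

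**Lemma 5 (Scorers Constant on One Class).** *Let $\phi$ be calibrated. Suppose $Q(S)=0$ and $P(S)=M\in(0,1)$, and let $f=u\mathbb I_S$ with $u>0$. Then $R(f)=\pi(1-M)\phi(0)+F_{\pi,M}(u)$. Let $h_0$ vanish on $S$, with $\mathbb Eh_0(X')=0$ and $\mathbb Eh_0(X')^2=e^2$. Then*

$$R'(f;d\,\mathbb I_S+h_0)=Ad+B\sqrt{d^2+e^2}+\Gamma\,\mathbb Eh_0(X). \tag{3}$$

*The coefficients depend only on $\phi,\pi,M,u$. They satisfy $A\pm B=F'_{\pi,M}(u\pm)$ and $M\Gamma<A-B$.*

**Proof of Theorem 1.** *Necessity.* If $\phi'(0+)\ge0$, let $P$ and $Q$ be distinct point masses. Then $R(f)=\phi(\Delta)$, and its infimum is approached with $\Delta\le0$, where $\mathrm{Reg}(f)\ge\frac12$.

If $j(0)>0$, take $Q=(\frac12,\frac12)$ and $P=(\frac{1-t}2,\frac{1+t}2)$. For $h=(-e,e)$, Lemma 2(c) gives $R'(0;h)\ge\bar\phi'(0)te+\pi j(0)|e|$. This is nonnegative for small $t>0$. So the zero scorer is a minimizer, and its regret is positive. Hence calibration is necessary.

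Now let $\phi$ be calibrated, and suppose $F_{w,M}$ has a sharp minimum at $u$. By symmetry we may take $w=\pi$. Since $F'_{w,M}(0)=M\phi'(0)<0$, we have $u>0$. Take

$$Q=\big(\tfrac12,\tfrac12,0\big),\qquad P=\Big(\tfrac{(1-M)(1-t)}2,\tfrac{(1-M)(1+t)}2,M\Big),\qquad f=(0,0,u).$$

Up to a constant, every direction has the form $h=(-e,e,d)$. Sharpness means $B>|A|$, and (3) gives $R'(f;h)\ge(B-|A|-t|\Gamma|)|e|$. For small $t>0$, therefore, $f$ is a minimizer. It ties two points with different values of $\eta$.

*Sufficiency.* If $P=Q$, there is nothing to prove. If $P$ and $Q$ are mutually singular, then $R^*=\inf\phi<\phi(0)$. Since $\phi\ge\phi(0)$ on $(-\infty,0]$, inequality (2) gives $R(f)-R^*\ge(\phi(0)-\inf\phi)\Pr(U\le V)$, which proves consistency.

In the remaining case it is enough to show that every minimizer $f$ has zero regret. Indeed, by Lemma 3, every subsequence of a centered minimizing sequence has a further subsequence converging almost everywhere to a minimizer. If that minimizer has zero regret, dominated convergence in (1) applies.

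Since $R'(0;h)=\phi'(0)(\mathbb Eh(X)-\mathbb Eh(X'))$ and $P\ne Q$, we have $R^*<\phi(0)$. So $\Delta>0$ by (2). If $s_+,s_->0$, Lemma 4 gives $\mathrm{Reg}(f)=0$.

Otherwise, by symmetry, assume $s_-=0$ and $m_-=0$. Then $f$ vanishes outside $S=\{\eta=1\}$, and $M=P(S)\in(0,1)$. Replacing $f$ on $S$ by its mean there does not increase $R^+$. By Lemma 2(b), it strictly decreases $R^-$ unless $f$ was already constant on $S$. Hence $f=u\mathbb I_S$, where $u>0$ minimizes $F_{\pi,M}$.

This minimum is not sharp, so $B=|A|$. Also $M\Gamma<A-B\le0$. Taking the infimum over $d$ in (3) gives $\Gamma\,\mathbb Eh_0(X)\ge0$ for every admissible $h_0$, and hence $\mathbb Eh_0(X)=0$. Thus $P$ is proportional to $Q$ outside $S$. So $\eta$ is constant there, and $\mathrm{Reg}(f)=0$. ∎

### 3.2 Hinge-Based Second-Order Surrogates

For calibrated $\phi$, Lemma 2 shows that the second term of $F_{w,M}$ is differentiable. A sharp minimum can therefore occur only at a kink of $\phi$. In particular, every differentiable calibrated loss generates a consistent surrogate.

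To see the effect of a kink, consider the pinball losses $\phi_\kappa(z)=\max\{1-z,\kappa(z-1)\}$ with $0\le\kappa\le1$ (Huang et al., 2014). They run from the hinge loss to the absolute loss. Let $\mathrm{IR}=\max\{\frac\pi{1-\pi},\frac{1-\pi}\pi\}$ be the imbalance ratio.

**Corollary 6 (Imbalance Threshold).** *The second-order surrogate of $\phi_\kappa$ is consistent at $\pi$ if and only if*

$$\kappa\le\frac1{2\,\mathrm{IR}+1}.$$

*Thus $\psi_M$ is the only member of this family that is consistent at every $\pi$.*

**Proof.** The surrogate is $\frac{1-\kappa}2(1-\mu)+\frac{1+\kappa}2\sqrt{(1-\mu)^2+\sigma^2}$. In $F_{w,M}$, the expression under the root equals $1-M+M(1-u)^2$. At the only kink $u=1$,

$$F'_{w,M}(1-)<0,\qquad F'_{w,M}(1+)=M\Big[w\kappa-(1-w)\tfrac{1-\kappa}2\Big].$$

The latter is positive exactly when $\kappa\big(\frac{2w}{1-w}+1\big)>1$. Apply Theorem 1. ∎

### 3.3 The Number of Moments

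Let $R^{[k]}$ be the risk obtained by taking the worst-case hinge loss over all margin distributions with the same first $k$ moments. Thus $R^{[2]}$ is the $\psi_M$-risk, and larger $k$ gives a tighter bound on the pairwise hinge risk.

**Proposition 7 (Higher-Order Surrogates).** *On bounded scorers, $R^{[1]}=\infty$ and $R^{[3]}=R^{[2]}$. For every $k\ge4$ and every $\pi$, the risk $R^{[k]}$ is inconsistent.*

**Proof.** The margins $\mu\pm L$ with $L\to\infty$ show that $R^{[1]}=\infty$.

For $k=3$ and $\sigma>0$, start from a two-point law attaining $\psi_M$. Mix in mass $\delta$ at $c\delta^{-1/3}$, and restore the mean and variance by an affine map. As $\delta\to0$, uniformly for bounded $c$, the expected loss converges and the third moment changes by $c^3+o(1)$. By continuity in $c$, any third moment can be matched.

For $k\ge4$, take $P=(2,3,10)/15$ and $Q=(1,1,1)/3$. Put $c_{31}=\frac1{10}$, $c_{32}=\frac25$, and $c_{il}=1$ for all other pairs. Then

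$$R^{[k]}(f)\ge\sum_{i,l}P_iQ_l(1-f_i+f_l)_+\ge\sum_{i,l}P_iQ_lc_{il}(1-f_i+f_l)=\tfrac23,$$

because the coefficient of each $f_i$ in the last sum vanishes. Equality forces $f_3-f_1=f_3-f_2=1$. At $f=(0,0,1)$, the middle sum is $\frac23$ and all margin distributions have two atoms. A law on $\{a,b\}$ is determined by four moments, since $\mathbb E(Z-a)^2(Z-b)^2=0$. So $R^{[k]}(f)=\frac23$, and $f$ is the unique minimizer up to a constant. Its regret is $1/90$. ∎

## 4. Regret Bound for the Hinge-Based Surrogate

From now on, $R$ is the $\psi_M$-risk.

**Theorem 8 (AUC Regret Bound for $\psi_M$).** *For all $P$, $Q$, $\pi$ and every scorer $f$,*

$$\mathrm{AUC}^*-\mathrm{AUC}(f)\le32\sqrt{R(f)-R^*}.$$

*Conversely, for every $\pi$ and $t\in(0,1)$, there are $P,Q,f$ with $\mathrm{Reg}(f)=t/2$ and $R(f)-R^*\le4t^2$.*

The difficulty is that $R$ has unbounded curvature when a class variance is small. We first replace $f$ by its best monotone recalibration, in the spirit of isotonic regression (Fawcett and Niculescu-Mizil, 2007). We then show that the curvature at any such recalibration is bounded by an absolute constant.

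For a scorer $g$, with $U=g(X)$ and $V=g(X')$, define

$$\rho_+(z)=\sqrt{(1+m_--z)^2+s_-^2},\qquad \rho_-(z)=\sqrt{(1-m_++z)^2+s_+^2},$$

$$a_+(z)=\frac12+\frac{1+m_--z}{2\rho_+(z)},\qquad a_-(z)=\frac12+\frac{1-m_++z}{2\rho_-(z)},$$

$$\ell_+(z)=\frac12+\mathbb E\frac{1-U+z}{2\rho_+(U)},\qquad \ell_-(z)=\frac12+\mathbb E\frac{1-z+V}{2\rho_-(V)}.$$

The functions of Lemma 4 are now

$$\alpha=\pi a_++(1-\pi)\ell_-,\qquad\beta=\pi\ell_++(1-\pi)a_-.$$

Put $K_+=\mathbb E[1/\rho_+(U)]$, $K_-=\mathbb E[1/\rho_-(V)]$ and $K=\pi K_++(1-\pi)K_-$.

**Lemma 9 (Recalibrated Scorers).** *Let $P,Q$ not be mutually singular. Let $g$ take finitely many values, each on a set of positive $\nu$-measure, and suppose $g$ minimizes $R$ among all functions of $g$. Then $\rho_\pm>0$ at the values of $g$. Along these values, $\alpha$ decreases and $\beta$ increases. Moreover:*

(a) *$\Pr(V\ge z)\le4\alpha(z)$ and $\Pr(U\le z)\le4\beta(z)$ at every value $z$ of $g$;*

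(b) *$K\le16$.*

**Proof of Theorem 8.** If $P$ and $Q$ are mutually singular, then $R^*=0$, and (2) gives $\mathrm{Reg}(f)\le\min\{1,R(f)\}$. Assume they are not. We may also assume that $f$ takes finitely many values. Indeed, rounding and truncating $f$ gives scorers whose risks converge by continuity, and whose regrets converge by (1).

By Lemma 3, some $g$ minimizes $R$ over the nondecreasing functions of $f$. Small changes to the distinct values of $g$ keep it in this set. By convexity, $g$ therefore minimizes $R$ among all functions of $g$, and Lemma 9 applies. Put

$$G=(1-\eta)\beta(g)-\eta\,\alpha(g).$$

*Step 1: the excess risk controls $G$.* We have

$$2R(g)=1-\Delta+\pi\mathbb E\rho_+(U)+(1-\pi)\mathbb E\rho_-(V),$$

with $\rho_+(z)^2=\mathbb E(1-z+V)^2$ and $\rho_-(z)^2=\mathbb E(1-U+z)^2$. Apply the inequality $\sqrt y\le\rho+(y-\rho^2)/(2\rho)$ to both roots. With $D=h(X)-h(X')$, we get

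$$R(g+h)\le R(g)+\int Gh\,d\nu+\frac\pi4\mathbb E\frac{D^2}{\rho_+(U)}+\frac{1-\pi}4\mathbb E\frac{D^2}{\rho_-(V)}.$$

Take $h=-t\,\mathrm{sign}(G)$ with $t>0$. Then $R^*\le R(g)-t\|G\|_1+16t^2$, where the norm is that of $L^1(\nu)$. Optimizing $t$ and using $R(g)\le R(f)$ gives

$$\|G\|_1\le8\sqrt{R(f)-R^*}. \tag{4}$$

*Step 2: $G$ controls the regret.* A pair that contributes to (1) has $z=g(x)\le z'=g(x')$. Write $p=\eta(x)$ and $p'=\eta(x')$. If $\alpha(z)=0$, Lemma 9(a) gives $p'=1$ almost everywhere. If $\beta(z')=0$, it gives $p=0$. Such pairs contribute nothing. For the other pairs, set

$$y=\min\Big\{p,(1-p)\frac{\beta(z)}{\alpha(z)}\Big\}=p-\frac{(-G(x))_+}{\alpha(z)},\qquad y'=\min\Big\{1-p',\,p'\frac{\alpha(z')}{\beta(z')}\Big\}=1-p'-\frac{(G(x'))_+}{\beta(z')}.$$

Both numbers are nonnegative, and monotonicity of $\alpha,\beta$ gives $yy'\le(1-p)p'$. Hence

$$p-p'=p(1-p')-(1-p)p'\le p(1-p')-yy'\le(1-p')\frac{(-G(x))_+}{\alpha(z)}+p\,\frac{(G(x'))_+}{\beta(z')}.$$

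Integrate the first term over $\{x':g(x')\ge z\}$ and the second over $\{x:g(x)\le z'\}$. Lemma 9(a) then gives $\mathrm{Reg}(f)\le4\|G\|_1$. With (4), this proves the bound.

*The converse.* Take $P=(\frac{1-t}2,\frac{1+t}2)$ and $Q=(\frac{1+t}2,\frac{1-t}2)$. The zero scorer has risk $1$ and regret $t/2$. A scorer $(-e,e)$ with $e\ne0$ has $\Delta=2te$ and $s_\pm^2=s^2=(1-t^2)e^2$. There is a two-point law with mean $\Delta$ and variance $s^2$ that has mass $s^2/(s^2+\Delta^2)$ at zero. By Jensen's inequality, the risk of this scorer is at least

$$\psi_M(\Delta,s^2)\ge\frac{s^2}{s^2+\Delta^2}=\frac{1-t^2}{1+3t^2}\ge1-4t^2.\qquad∎$$

## 5. Consistency of Online Kernel AUC Maximization

Let $\mathcal H$ be a separable reproducing kernel Hilbert space whose kernel $\mathsf k$ is measurable and satisfies $\mathsf k(x,x)\le1$. At round $t$, let $\hat m_t(f)$ and $\hat s_t(f)$ be the mean and standard deviation of $f$ over all earlier instances with label $-y_t$. Put

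$$L_t(f)=\tfrac\lambda2\|f\|_{\mathcal H}^2+\psi_M\big(y_t(f(x_t)-\hat m_t(f)),\,\hat s_t(f)^2\big),$$

omitting the second term if there are no such instances. OKAUC-M with an unbounded buffer (Luo et al., 2025) starts at $f_1=0$ and takes subgradient steps on $L_t$ of size $1/(\lambda t)$. Define

$$\bar f_T=\frac1T\sum_{t=1}^Tf_t,\qquad\pi_0=\min\{\pi,1-\pi\},\qquad\mathcal A(\lambda)=\inf_{f\in\mathcal H}\Big\{R(f)-R^*+\tfrac\lambda2\|f\|_{\mathcal H}^2\Big\}.$$

**Theorem 10 (AUC Regret of OKAUC-M).** *There is an absolute constant $C$ such that, for i.i.d. examples and $0<\lambda\le1$,*

$$\mathbb E\,\mathrm{Reg}(\bar f_T)\le32\sqrt{\mathcal A(\lambda)+\frac{C\ln^4(eT)}{\lambda\pi_0T}}.$$

If $\mathcal H$ is dense in $L^2(\nu)$, continuity of $R$ gives $\mathcal A(\lambda)\to0$ as $\lambda\to0$. Density holds for the Gaussian kernel on $\mathbb R^p$ and every distribution (Steinwart and Christmann, 2008, Theorem 4.63). With that kernel and $\lambda=T^{-1/2}$, the expected AUC of $\bar f_T$ therefore tends to $\mathrm{AUC}^*$ for every distribution.

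## 6. Conclusion

Reducing the opposite class to two moments was introduced to save memory. We have shown that it also makes the hinge loss AUC consistent, with a square-root regret bound that is uniform in the class imbalance. This property can be lost by matching more moments or by tilting the flat part of the hinge.

**Future work:** The constant $32$ has not been optimized. Our bounds compare with the best of all scorers, so an approximation error remains for linear models. Theorem 10 does not cover fixed-size buffers.

## Appendix

### Proof of Lemma 2

(a) Write $\Psi(\mu,\sigma)=\sup_\xi\mathbb E\phi(\mu+\sigma\xi)$, where $\xi$ ranges over variables with mean $0$ and variance $1$. This gives the first four properties. Concavity in the raw moments follows by mixing distributions.

(b) For $\sigma>0$, the raw moments lie in the interior of their domain. So the concave function in (a) has a supporting affine majorant there. Evaluating it at point masses gives a polynomial $q\ge\phi$ of degree at most two, with $\Psi(\mu,\sigma)=q(\mu)+c\sigma^2$. Since $\phi$ is nonnegative, convex and nonconstant, $c>0$. The smooth function $(\mu',\sigma')\mapsto q(\mu')+c\sigma'^2$ touches the convex function $\Psi$ from above. Hence $\Psi$ is differentiable at that point, with $\Psi_\sigma=2c\sigma$.

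(c) For each $\delta>0$ there is $C_\delta$ such that

$$0\le\phi(u+z)-\phi(u)-\bar\phi'(u)z-j(u)|z|\le\delta|z|+C_\delta z^2.$$

Put $z=t(d+e\xi)$ and let $t\downarrow0$, then $\delta\downarrow0$. Finally, $\sup_\xi\mathbb E|d+e\xi|=\sqrt{d^2+e^2}$, attained when $d+e\xi$ takes the values $\pm\sqrt{d^2+e^2}$. ∎

### Proof of Lemma 3

Let $\theta>0$ be the total mass of $P\wedge Q$, and put $s=\max\{s_+,s_-\}$. The triangle inequality in $L^2(P\wedge Q)$ gives $\sqrt\theta\,|\Delta|\le2s$. Put $L=1+2/\sqrt\theta$. Let $\xi$ equal each of $\pm L$ with probability $1/(2L^2)$, and equal $0$ otherwise. By Jensen's inequality,

$$\frac{R(f)}{\min\{\pi,1-\pi\}}\ge\Psi(\Delta,s)\ge\frac{\phi(\Delta-Ls)}{2L^2}\ge\frac{|\phi'(0)|\,s}{2L^2}.$$

So $s$ and $\Delta$ are bounded on sublevel sets.

Along a subsequence of a minimizing sequence, $f_n\to f$ weakly and $s_\pm(f_n)\to t_\pm\ge s_\pm(f)$. Let $\tilde R(f,t_+,t_-)$ be the risk with $t_\pm$ in place of $s_\pm$. It is convex and continuous, hence weakly lower semicontinuous. By Lemma 2(b), it is strictly increasing in each $t_\pm\ge0$. Therefore $R^*\ge\tilde R(f,t_+,t_-)\ge R(f)$. This forces $R(f)=R^*$ and $t_\pm=s_\pm(f)$. The norms of $f_n$ then converge to that of $f$, so the convergence is strong. ∎

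### Proof of Lemma 4

Differentiation gives the stated formula with

$$\alpha(z)=-\pi\Psi_\mu(z-m_-,s_-)-(1-\pi)\,\mathbb E\Big[\Psi_\mu(m_+-V,s_+)+\Psi_\sigma(m_+-V,s_+)\frac{z-m_+}{s_+}\Big],$$

$$\beta(z)=-(1-\pi)\Psi_\mu(m_+-z,s_+)-\pi\,\mathbb E\Big[\Psi_\mu(U-m_-,s_-)-\Psi_\sigma(U-m_-,s_-)\frac{z-m_-}{s_-}\Big].$$

The expectations exist because $\nabla\Psi$ grows at most linearly. By Lemma 2, $\alpha$ is a decreasing and $\beta$ an increasing continuous bijection of $\mathbb R$. Let $z_\alpha,z_\beta$ be their zeros.

Stationarity gives $\eta\,\alpha(f)=(1-\eta)\beta(f)$. For each $\eta\in[0,1]$, this equation has a unique solution $\tau(\eta)$, which lies between $z_\beta$ and $z_\alpha$.

Suppose $z_\beta\ge z_\alpha$. Then $\tau$ is constant, or $\alpha+\beta<0$ between the zeros and $\tau$ is decreasing. In both cases

$$\Delta=\int(2\eta-1)\big(\tau(\eta)-\tau(\tfrac12)\big)d\nu\le0,$$

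a contradiction. So $z_\beta<z_\alpha$. On $[z_\beta,z_\alpha]$ we have $\alpha,\beta\ge0$ and $\alpha+\beta>0$, and $\tau$ is strictly increasing. ∎

### Proof of Lemma 5

The formula for $R(f)$ is immediate. Put $h=d\,\mathbb I_S+h_0$. By Lemma 2(c), the derivative of $R^+$ is

$$M\big[\bar\phi'(u)d+j(u)\sqrt{d^2+e^2}\big]+\phi'(0)\,\mathbb Eh_0(X).$$

Let $q$ be the quadratic of Lemma 2(b) at $(Mu,\sqrt{M(1-M)}\,u)$. For every scorer, $R^-\le\mathbb Eq(U-V)$, with equality at $f$. As $R^-$ is convex, the two sides have the same derivative at $f$, namely

$$\mathbb E\big[q'(U)(h(X)-h(X'))\big]=Mq'(u)d+q'(0)\,\mathbb Eh_0(X).$$

This proves (3), with

$$A=M[\pi\bar\phi'(u)+(1-\pi)q'(u)],\qquad B=\pi Mj(u),\qquad\Gamma=\pi\phi'(0)+(1-\pi)q'(0).$$

Taking $h_0=0$ identifies $A\pm B$. Finally, $M\Gamma<A-B$ because $\phi'(0)\le\phi'(u-)$ and $q'(0)<q'(u)$. ∎

### Proof of Lemma 9

**Part 1: a vanishing variance.** If $g$ is constant, then $\rho_\pm=\alpha=\beta=1$ at its value, and all claims hold.

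Suppose $g$ is nonconstant and $s_-=0$; the case $s_+=0$ is symmetric. Normalize $V=0$, and let $M=\Pr(U\ne0)\in(0,1)$. We have $R^+(g)\ge1-M$. With $\rho=\sqrt{\mathbb E(1-U)^2}>0$,

$$R^-(g)=\frac{\mathbb E(1+\rho-U)^2}{4\rho}\ge(1-M)\frac{(1+\rho)^2}{4\rho}\ge1-M.$$

Equality requires $\rho=1$ and $U\in\{0,2\}$. The scorer $2\,\mathbb I[g\ne0]$ attains both lower bounds, so it equals $g$. Direct substitution gives $K=1$, $\alpha(0)=1$, $\alpha(2)=0$, $\beta(0)=1-M$ and $\beta(2)\ge\max\{\beta(0),\frac12\}$. All claims follow.

**Part 2: preliminaries.** Now let $s_+,s_->0$. Since $1=R(0)\ge R(g)>1-\Delta$, we have $\Delta>0$. Apply Lemma 4 to the laws of $U$ and $V$. At every value $z$ of $g$,

$$\Pr(U=z)\,\alpha(z)=\Pr(V=z)\,\beta(z),\qquad\alpha(z),\beta(z)\ge0. \tag{5}$$

The likelihood ratio increases with $z$, so $U$ stochastically dominates $V$.

Normalize $m_-=0$, so that $m_+=\Delta$, and write $s=s_-$. We use three elementary facts:

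$$a_+(z)\ge\frac{s^2}{4\rho_+(z)^2},\qquad\ell_+(z)=\mathbb Ea_+(U)+\frac{K_+z}2,\qquad\ell_-(z)\ge\frac12\Pr(V\ge z-1)\ \text{ for }z\le\Delta. \tag{6}$$

The first follows from $a_+(1-a_+)=s^2/(4\rho_+^2)$, and the second from the definitions. For the third, $\ell_-(z)$ is the mean of $(\rho_-(V)+1-z+V)/(2\rho_-(V))$. This quantity is nonnegative when $z\le\Delta$, and is at least $\frac12$ when $V\ge z-1$.

**Part 3: proof of (a).** By symmetry it suffices to prove the first inequality. For $z\le1$ we have $a_+(z)\ge\frac12$. For $z>1$, (6) and Cantelli's inequality give

$$4a_+(z)\ge\frac{s^2}{z^2+s^2}\ge\Pr(V\ge z).$$

Together with the last inequality in (6), this settles the case $z\le\Delta$.

For $z>\Delta$, sum (5) over the values that are at least $z$:

$$\alpha(z)\ge\mathbb E[\alpha(U);U\ge z]=\mathbb E[\beta(V);V\ge z]\ge\beta(\Delta)\Pr(V\ge z).$$

As $a_-(\Delta)\ge\frac12$, it remains to show that $\ell_+(\Delta)\ge\frac14$. Put $Y=(U-1-\Delta)_+$ and $\omega(y)=y/\sqrt{(y+\Delta)^2+s^2}$. Then $\ell_+(\Delta)\ge\frac12-\frac12\mathbb E\omega(Y)$. Differentiating twice shows that $\omega$ is increasing and concave on $[0,\infty)$. By stochastic dominance and Scarf's bound,

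$$\mathbb EY\le\mathbb E(U-\Delta)_+=\mathbb E(\Delta-U)_+\le\mathbb E(\Delta-V)_+\le y_0:=\tfrac12\big(\Delta+\sqrt{\Delta^2+s^2}\big).$$

Since $(y_0+\Delta)^2+s^2=4y_0^2+(y_0-\Delta)^2$, Jensen's inequality gives $\mathbb E\omega(Y)\le\omega(y_0)\le\frac12$, as required.

**Part 4: one class has bounded curvature.** Put $J_+=\mathbb E\rho_+(U)^{-2}$ and $J_-=\mathbb E\rho_-(V)^{-2}$, so that $K_\pm^2\le J_\pm$. We show that $\min\{J_+,J_-\}\le81$.

The derivative of $R(tg)$ vanishes at $t=1$. By symmetry, assume that the derivative of $R^+(tg)$ there is nonnegative. This says

$$\mathbb E[Ua_+(U)]\le\mathbb E[V\ell_+(V)]=K_+s^2/2. \tag{7}$$

If $s\ge\frac19$, then $J_+\le81$ at once, so let $s<\frac19$. We have $0<\beta(0)\le1$. By (6) and Chebyshev's inequality, $\alpha(0)\ge\frac12(1-s^2)$. Thus $r=\beta(0)/\alpha(0)<2.1$. By (5) and monotonicity, $z\,[\Pr(U=z)-r\Pr(V=z)]\ge0$ for every $z$.

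Let $\xi(z)=a_+(z)\,\mathbb I[z\le\frac12]$. Then $|\xi(z)-\xi(0)|\le2|z|$. For $|z|\ge\frac12$, this holds because $0\le\xi\le1$. For $|z|<\frac12$, it holds because $|a_+'|=s^2/(2\rho_+^3)\le4s^2$. Using $\mathbb EV=0$, we get

$$\mathbb E[U\xi(U)]\ge r\,\mathbb E[V(\xi(V)-\xi(0))]\ge-2rs^2.$$

Combining this with (6) and (7),

$$\frac{s^2}8\,\mathbb E\big[\rho_+(U)^{-2};U>\tfrac12\big]\le\frac{K_+s^2}2+2rs^2.$$

On $\{U\le\frac12\}$ we have $\rho_+^{-2}\le4$. Therefore $J_+\le38+4\sqrt{J_+}$, and so $J_+\le81$.

**Part 5: proof of (b).** Using the symmetry again, assume $J_-\le81$, with the normalization of Part 2. Then $K_-\le9$. If $s\ge\frac1{16}$, then $K_+\le16$ and we are done. So let $s<\frac1{16}$, and put $z_0=1+\frac19-s>1$.

By the Cauchy–Schwarz inequality, $|\mathbb E[V/\rho_-(V)]|\le9s$. Hence

$$2\ell_-(z_0)=1+\mathbb E[V/\rho_-(V)]-(z_0-1)K_-\ge0.$$

Thus $\alpha\ge\pi a_+$ on $W=(\frac12,z_0]$. Put $b=\pi K_+$. By (6), $\beta(z)\le1+bz/2$. Using (5) and (6),

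$$\frac{\pi s^2}4\,\mathbb E[\rho_+(U)^{-2};U\in W]\le\mathbb E[\beta(V);V\in W]\le\Pr(V>\tfrac12)+\frac b2\,\mathbb E[V;V>\tfrac12]\le(4+b)s^2.$$

For $z>z_0$ we have $\sqrt2\,\rho_+(z)\ge z-1+s\ge\frac19$, while $\rho_+(z)\ge\frac12$ for $z\le\frac12$. So $\rho_+^{-2}\le162$ outside $W$, and

$$b^2\le\pi^2J_+\le162\pi^2+\pi(16+4b).$$

It follows that $b\le2\pi+\sqrt{166\pi^2+16\pi}\le15\pi+1$. Hence $K\le15\pi+1+9(1-\pi)\le16$. ∎

### Proof of Theorem 10

We use the usual online-to-batch argument (Cesa-Bianchi et al., 2004), with a correction for the estimated moments. Below, $C$ denotes absolute constants.

The second term of $L_t$ is half the sum of the mean and the root mean square of the numbers $1-y_t(f(x_t)-f(x_i))$. It is therefore convex and $2$-Lipschitz on $\mathcal H$. By induction, $\|f_t\|_{\mathcal H}\le2/\lambda$, so the subgradients of $L_t$ at $f_t$ have norm at most $4$. For $\lambda$-strongly convex losses with this bound, gradient descent satisfies (Hazan et al., 2007; Luo et al., 2025)

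$$\sum_{t\le T}\big(L_t(f_t)-L_t(f)\big)\le\frac{8(1+\ln T)}\lambda\qquad\text{for all }f\in\mathcal H. \tag{8}$$

For fixed $f$, concavity in the raw moments gives

$$\mathbb EL_t(f)\le R(f)+\tfrac\lambda2\|f\|_{\mathcal H}^2. \tag{9}$$

Next consider $n$ samples from one class, where $1\le n\le T$. Put

$$\zeta=\sup_{\|f\|_{\mathcal H}\le1}\big\{|m(f)-\hat m(f)|+(s(f)-\hat s(f))_+\big\}\le3.$$

We claim that $\mathbb E\zeta^2\le C\ln^3(eT)/n$. The supremum of the first term is the error of an empirical mean in $\mathcal H$, whose second moment is at most $1/n$.

For the second term, we use Theorem 1 of Srebro et al. (2010) with the square loss and $n\ge3$. For a class of functions bounded by $2$, with worst-case Rademacher complexity at most $2/\sqrt n$, it gives

$$\mathbb Eh^2\le\hat{\mathbb E}h^2+C\Big(\epsilon\sqrt{\hat{\mathbb E}h^2}+\epsilon^2\Big),\qquad\epsilon=\sqrt{\ln^3(n)/n},$$

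for all $h$ in the class, with probability at least $1-1/n$. Apply this to $\{f-c:\|f\|_{\mathcal H}\le1,\ |c|\le1\}$ and choose $c=\hat m(f)$. We obtain $s(f)\le\hat s(f)+C\epsilon$ on this event, which proves the claim.

The function $\psi_M$ is $1$-Lipschitz in $\mu$, and is increasing and $1$-Lipschitz in $\sigma\ge0$. Replacing the true moments of $f_t$ by the empirical ones therefore lowers the loss by at most

$$\zeta\|f_t\|_{\mathcal H}\le\tfrac\lambda2\|f_t\|_{\mathcal H}^2+\frac{\zeta^2}{2\lambda}.$$

If $n=0$, we use instead $R^\pm(f_t)\le1+2\|f_t\|_{\mathcal H}\le\frac\lambda2\|f_t\|_{\mathcal H}^2+3/\lambda$.

Each class count before round $t$ is binomial, with $\mathbb E[1/(n+1)]\le1/(\pi_0t)$. Since $(x_t,y_t)$ is independent of the past,

$$\mathbb ER(f_t)\le\mathbb EL_t(f_t)+\frac{C\ln^3(eT)}{\lambda\pi_0t}.$$

Average over $t$, and use (8), (9) and the convexity of $R$. This gives

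$$\mathbb ER(\bar f_T)-R^*\le\mathcal A(\lambda)+\frac{C\ln^4(eT)}{\lambda\pi_0T}.$$

Theorem 8 and Jensen's inequality complete the proof. ∎
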